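# Below the Square Root: Coordinated Players Track Time-Varying Smooth Monotone Games with Cumulative Gap $T^{1/3+o(1)}V^{2/3}$ in Subpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Known instance-independent guarantees for time-varying games without strong monotonicity bound the cumulative equilibrium gap over $T$ rounds by $\sqrt T$ at best, even when the total change of the game is bounded. We show that the optimal growth is slower. We consider multi-player games on a compact convex set in $\mathbb R^n$ that are perturbations of smooth monotone games. Drift and perturbations have unknown total size $V$. The players coordinate, and in each round they observe only the gradient at the profile that they play. We give a deterministic algorithm whose cumulative gap is at most
$$e^{O(\sqrt{\log T\,\log(n\log T)})}\,\big(1+T^{1/3}V^{2/3}\big).$$
For $n\ge2$ and $T^{-1/2}\le V\le T$, we also prove that every randomized algorithm on the unit ball has worst-case expected cumulative gap $\Omega(T^{1/3-2/(n-1)}V^{2/3})$. In this range of $V$, the minimax gap is therefore $T^{1/3+o(1)}V^{2/3}$ whenever $n\to\infty$ and $n=T^{o(1)}$. For convergent perturbed games of fixed dimension with summable perturbations, the played actions have average gap at most $T^{-2/3+o(1)}$.

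## 1 Introduction

In a fixed smooth monotone game, the extra gradient (EG) and optimistic gradient (OG) algorithms approach equilibrium at the last-iterate rate $O(1/\sqrt T)$ (Cai et al., 2022). Chen & Yu (2025) extended this result to games that converge to a monotone limit with bounded accumulated perturbations. Their rate is $O(1/\sqrt T)$ when the perturbations decay quickly, and is weaker otherwise. Summed over time, it gives a cumulative gap of order $\sqrt T$ at best. The bounds of Zhang et al. (2022) and Anagnostides et al. (2023) for time-varying zero-sum games also contain $\sqrt T$.

It is not clear from these results whether the square root belongs to the algorithms or to the problem. A fixed game can be solved exponentially fast by cutting planes, but their queries are far from equilibrium. In a changing game the search must be repeated, and each query must actually be played. We therefore ask:

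> *How closely can any algorithm follow the equilibria of a time-varying monotone game, when every gradient must be obtained by playing?*

**Our contribution.** Let $V$ be the total drift of the monotone part of the game plus the accumulated size of the perturbations. We work with bounded Lipschitz monotone parts, a compact convex action set and coordinated players.

- Theorem 1 gives cumulative gap $T^{o(1)}(1+T^{1/3}V^{2/3})$ in dimension $n=T^{o(1)}$. It needs no strong monotonicity, potential function, error bound or knowledge of $V$. The perturbed games need not be monotone or convergent.
- Theorem 2 gives the lower bound $\Omega(T^{1/3-2/(n-1)}V^{2/3})$ on the unit ball, for $n\ge2$ and $T^{-1/2}\le V\le T$. It holds for randomized algorithms, and already for potential games.

The two theorems identify the optimal exponents in growing subpolynomial dimension. In the bounded setting of Chen & Yu (2025), with fixed dimension, Theorem 1 improves the average gap from $T^{-1/2}$ or worse to $T^{-2/3+o(1)}$.

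Our guarantee differs from theirs in two respects. It bounds the sum of the gaps of the played actions, rather than the gap in each round. Our algorithm also uses the joint gradient, whereas on product sets EG and OG can be run separately by each player. We make no claim about running time.

The main work is a *refinement* procedure. It halves an equilibrium residual $r$ while incurring total gap of only about $\sqrt r$. A direct cutting-plane search may incur a constant.

**Organization.** Section 2 gives the model and two preliminary lemmas. Section 3 presents the algorithm and the upper bound, and Section 4 presents the lower bound. Section 5 concludes. The proofs are in the appendices.

### 1.1 Related work

**Time-varying games.** Feng et al. (2023) study last iterates in periodic and convergent perturbed bilinear games. Zhang et al. (2022) bound the cumulative duality gap of uncoupled players in matrix games by $\tilde O(T^{3/4}(1+Q_T)^{1/4})$, where $Q_T$ is a measure of non-stationarity. They also give a second bound, which is at least $\sqrt T$. Anagnostides et al. (2023) bound the sum of squared gaps of OG by variation measures, which gives $\sqrt T$ for the sum of gaps when these measures are bounded. Tracking under strong monotonicity or contraction is studied by Duvocelle et al. (2023), Hadiji et al. (2024) and Liu et al. (2026). In a fixed game, the algorithm of Cai & Zheng (2023) has cumulative gap $O(\log T)$. Variation budgets were introduced in stochastic optimization by Besbes et al. (2015), and Yang et al. (2016) study exact gradients with a path-length budget.

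**Techniques.** We use the centroid method (Levin, 1965; Newman, 1965) and the parametrization of Minty (1962). Cutting planes for fixed monotone problems are well established; see Nemirovski et al. (2010). Nested regularizations appear in Allen-Zhu (2018) and Chen & Luo (2024), where they reduce the gradient of a final output. Our interpolation estimate is related to the transportation formula of Burachik et al. (1999). The lower bound uses a trade-off between creeping and overshooting that is familiar from dynamic pricing (Kleinberg & Leighton, 2003). To our knowledge, the recursive construction that controls the total gap of all queries is new.

## 2 Notations and preliminaries

**Time-varying games and their variation.** The set of joint actions $\mathcal Z$ is a nonempty closed convex subset of the unit ball of $\mathbb R^n$, with projection $\Pi$. In round $t$ the players have costs $f_t^{(1)},\dots,f_t^{(N)}$, and
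$$F_t=(\nabla_{z^{(1)}}f_t^{(1)},\dots,\nabla_{z^{(N)}}f_t^{(N)}).$$
An algorithm knows $\mathcal Z$ and $T$. It chooses $z_t\in\mathcal Z$ from its past observations and then observes $F_t(z_t)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of an operator.

**Assumption 1** We have $F_t=\bar F_t+G_t$, where $\bar F_t$ is monotone and 1-Lipschitz on $\mathcal Z$, and $\|F_t\|,\|\bar F_t\|\le1$.

Other known bounds on the radius, the Lipschitz constant and the norms reduce to this case by rescaling. The decomposition is not known to the algorithm.

**Definition 1** (Variation) With $\bar F_{T+1}=\bar F_T$, let
$$V=\sum_{t=1}^T\big(\|\bar F_{t+1}-\bar F_t\|+\|G_t\|\big).$$
For a *block* $I$ of consecutive rounds, let $\nu(I)=\sum_{t\in I}(\|\bar F_{t+1}-\bar F_t\|+\|G_t\|+T^{-2})$.

Convergent perturbed games correspond to $\bar F_t=F_\infty$. Drifting monotone games correspond to $G_t=0$.

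**Definition 2** (Gap function) The gap of $z$ in round $t$ is $P_t(z)=\max_{u\in\mathcal Z}\langle F_t(z),z-u\rangle\in[0,2]$.

If $\mathcal Z$ is a product and each cost is convex in the player's own action, then $P_t(z)$ bounds the sum of the players' gains from unilateral deviations.

**Probes.** For $x\in\mathbb R^n$, let $J_t(x)$ be the fixed point of the contraction $u\mapsto\Pi(x-\bar F_t(u)/2)$. Define the *residual* $R_t(x)=x-J_t(x)$. The operators $R_t$ with $t\in I$ are called the *operators of the block* $I$.

A *probe* of $x$ takes $m=\lceil\log_2(2T^2)\rceil$ rounds. Set $u_0=\Pi(x)$. For $i=0,\dots,m-1$, play $u_i$ and set $u_{i+1}=\Pi(x-F_t(u_i)/2)$, where $t$ is the current round. The *answer* is $b=x-u_m$, and $(x,b)$ is called a *sample*.

An operator $Y$ is *$\lambda$-cocoercive* if $\langle Y(x)-Y(y),x-y\rangle\ge\lambda|Y(x)-Y(y)|^2$. Such an operator is monotone and $1/\lambda$-Lipschitz.

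**Lemma 1** *(a) Each $R_t$ is 1-cocoercive and has a zero in $\mathcal Z$.*

*(b) If $R,R'$ are operators of a block $I$ and the sample $(x,b)$ is taken in $I$, then $\|R-R'\|\le\nu(I)$ and $|b-R(x)|\le\nu(I)$.*

*(c) If a probe occupies the block $I$ and has answer $b$, the gaps of its rounds sum to at most $m(7|b|+12\nu(I))$.*

It therefore suffices to keep the sum of the norms of the answers small.

**Regularized residuals.** For a 1-cocoercive $R$ and $\mu\ge0$, the map $p\mapsto p+\mu R(p)$ is a bijection of $\mathbb R^n$ (Minty, 1962). Define $Y^\mu$ by
$$Y^\mu(p+\mu R(p))=R(p).$$

**Lemma 2** *The operator $Y^\mu$ is $(1+\mu)$-cocoercive, and $|b-Y^\mu(p+\mu b)|\le|b-R(p)|$ for all $p,b$. If $Y'^\mu$ is defined from $R'$, then $\|Y^\mu-Y'^\mu\|\le\|R-R'\|$.*

Both lemmas are proved in Appendix A. From now on, $O(\cdot)$ and $\lesssim$ hide only absolute constants. For vectors, $O(\cdot)$ refers to the norm.

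## 3 Upper bound on the cumulative gap

We first describe the idea informally. Suppose that the residual is $r$. A cutting-plane method asks for a point that may be far away. We approach that point in about $r^{-1/2}$ steps of length $\sqrt r$. Ordinary steps should cost $r$ each. The few steps that run into a steep part of the game cost $\sqrt r$, and produce a cut.

The difficulty is that approximate equilibria form a curved set. Even between two of them, a straight segment can have residual $\sqrt r$. We therefore carry out each piece of a walk by a smaller cutting-plane search, which uses smaller walks, and so on. The directions of these smaller walks are close to the direction of the enclosing walk. This is why their collisions are cheap.

### 3.1 The algorithm

Fix an integer $M\ge2$. For a depth $k\ge1$, put
$$\sigma=M^{-2k},\qquad H=\lceil\log_2(10^4\sigma^{-5})\rceil,\qquad Q=400nH^2.$$
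For levels $0\le j\le k$, put
$$\lambda_j=M^{2j},\quad \mu_j=\lambda_j-1,\quad E_j=\sigma^2\lambda_j,\quad \rho_j=\frac{\sigma\lambda_j}{M},\quad \ell_j=7M^{j-k},\quad \eta_j=\frac{\sigma(20M)^{j-k}}{1000M^2}.$$
Since $20M\le M^6$, these satisfy
$$\frac{\sigma^5}{1000}\le\eta_j\le\eta_k=\frac{\sigma}{1000M^2},\qquad \eta_j\ell_j\le\frac{0.007E_j}{M^2},\qquad \frac{\rho_j\sigma}{M}=\frac{E_j}{M^2}.\tag{1}$$

Write $Y_j=Y^{\mu_j}$. A sample $(q,b)$ *hits $x$ at level $j$* if $|q+\mu_jb-x|\le\lambda_j\eta_j$. If such a sample is taken in a block $I$, Lemmas 1 and 2 give
$$|b-Y_j(x)|\le\nu(I)+\eta_j\tag{2}$$
for every operator of $I$.

The next two routines call each other.

**$\mathrm{Walk}_j(p,c)$, for $0\le j<k$.** It returns a sample that hits $c$ at level $j$, returns a cut vector, or fails. For $j=0$, define the *displacement* $W=c-p$, probe $c$, and return the sample. For $j\ge1$:

1. Probe $p$, with answer $a$. Put $x_0=p+\mu_ja$, define the displacement $W=c-x_0$, and let $x_s=x_0+sW$. Set $q=p$, and form a list by dividing $[0,1]$ into $M$ equal intervals.
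2. Make an *attempt* on the leftmost listed interval $[s,s+\tau]$ by calling $\mathrm{Solve}_j(q,x_{s+\tau})$.
   - If the call fails, replace the interval by its two halves.
   - If it returns $(q',b)$, delete the interval and set $q=q'$. If $s+\tau=1$, return $(q',b)$. If $(1-s-\tau)\langle b-a,W\rangle\ge8E_j$, return the cut vector $b-a$.
3. Repeat step 2. Fail after $120MH$ attempts without a return.

**$\mathrm{Solve}_j(q,x)$, for $1\le j\le k$.** It returns a sample that hits $x$ at level $j$, or fails.

1. Probe $q$, with answer $a$. Put $\kappa=\lambda_j-\lambda_{j-1}$, and let $\mathcal K$ be the ball of radius $2\rho_j$ around $x-\kappa a$.
2. Call $\mathrm{Walk}_{j-1}(q,c)$, where $c$ is the centroid of $\mathcal K$.
   - If it fails, fail.
   - If it returns a sample $(q',b)$ that hits $x$ at level $j$, return this sample.
   - If it returns any other sample $(q',b)$, put $g=c+\kappa b-x$. If it returns a cut vector, call that vector $g$. In both cases, intersect $\mathcal K$ with $\{y:\langle g,y-c\rangle\le0\}$.
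3. Repeat step 2. Fail after $2nH$ walks without a return.

The vector $g$ is never zero. This is clear for a cut vector, and a sample with $g=0$ would hit $x$.

**$\mathrm{Refine}(p,a)$.** The input is a sample with $|p|\le3$ and $r=|a|\in(0,4]$. Choose the least $k\ge1$ with $\sigma\le r/8$. Then $\sigma\ge r/(8M^2)$. Put
$$x^0=p+\mu_ka,\qquad x^i=\Big(1-\frac{i}{18M^3}\Big)x^0 .$$
Starting from $q=p$, call $\mathrm{Solve}_k(q,x^i)$ for $i=1,\dots,18M^3$, each time replacing $q$ by the point of the returned sample. Output the final $q$ if its answer has norm at most $r/2$.

Otherwise *abort*, which means output $p$. Also abort at once in each of the following cases:

- a call of $\mathrm{Solve}_k$ fails;
- the next probe would be farther than $3\sqrt r$ from $p$ and from all other points probed in this run;
- the norms of the answers obtained in this run sum to more than $\Lambda\sqrt r$.

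Here $\Lambda=C_0k^2HQ^kM^4$, and $C_0\ge2$ is the absolute constant of Lemma 5.

**Main algorithm.** Start at $p=0$ and repeat the following *epoch* until the $T$ rounds are over. Probe $p$ repeatedly, until for some $l$ the $l$-th answer $a$ has $|a|\ge l^{-2}$. Then replace $p$ by $\mathrm{Refine}(p,a)$.

An answer at $p$ differs from $p$ by a point of $\mathcal Z$. By induction, $|p|\le3$ and $|a|\le4$ in every epoch.

### 3.2 Correctness of a refinement

Call a run of Refine, or an initial part of one, *calm* if its block has $\nu\le\eta_{k-1}$. This block includes the probe that produced the input. The variation may be distributed arbitrarily within the block.

Each call $\mathrm{Solve}_j(q,x)$ has a *step* $w$. It equals $\tau W$ for an attempt in a walk, and $x^i-x^{i-1}$ for a call by Refine. In both cases an earlier sample at $q$ hits $x-w$ at level $j$.

**Lemma 3** (Geometry) *In a calm run the following hold.*

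*(a) Every walk called by a $\mathrm{Solve}_j$ with step $w$ has displacement $w+\omega$ with $|\omega|\le3\rho_j$.*

*(b) Every $\mathrm{Walk}_j$ has $|W|\le\ell_j$.*

*(c) If $\mathrm{Walk}_j(p,c)$ makes an attempt on $[s,s+\tau]$ from $q$, then $q=p+sW+O(H\lambda_j\sigma)$. Any answers at $p$ and at $q$ differ by $O(H\sigma)$.*

**Lemma 4** (Correctness) *In a calm run the following hold.*

*$(\mathrm W_j)$ A call of $\mathrm{Walk}_j$ whose block has $\nu\le\eta_j$ does not fail.*

*$(\mathrm S_j)$ A call $\mathrm{Solve}_j(q,x)$ whose block has $\nu\le\eta_{j-1}$ does not fail, provided that some operator $R$ of this block satisfies*
$$\langle Y_j(x)-R(q),\,x-q-\mu_jR(q)\rangle\le E_{j-1}.\tag{3}$$

The proofs are in Appendices B.1 and B.2.

### 3.3 Cost of a refinement

The following lemma is the central estimate. It is proved in Appendix B.3.

**Lemma 5** (Cost) *There is an absolute constant $C_0$ such that, in a calm run, the norms of the answers sum to at most $C_0k^2HQ^kM^4\sqrt r$.*

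Combining the last three lemmas gives the next one, proved in Appendix B.4.

**Lemma 6** *A run of Refine aborts only if its block has $\nu>\eta_{k-1}\ge r/(160000M^5)$.*

### 3.4 Cumulative gap of the algorithm

**Theorem 1** (Upper bound) *Let $T\ge16$, $\gamma=\sqrt{\log T\,\log(n\log T)}$ and $M=\lceil e^\gamma\rceil$. There is an absolute constant $C$ such that, for every sequence of games satisfying Assumption 1, the main algorithm has*
$$\sum_{t=1}^TP_t(z_t)\le e^{C\gamma}\big(1+T^{1/3}V^{2/3}\big).$$

The proof is in Appendix B.5. Taking $\bar F_t=F_\infty$ gives the following consequence.

**Corollary 1** (Convergent perturbed games) *Let $n$ be fixed, and let $F_t=F_\infty+G_t$ satisfy Assumption 1 with $\bar F_t=F_\infty$. The average gap of the algorithm run with horizon $T$ is at most $T^{-2/3+o(1)}$ if $\sum_t\|G_t\|<\infty$. It is at most $T^{-2\alpha/3+o(1)}$ if $\|G_t\|=O(t^{-\alpha})$ with $0<\alpha<1$.*

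## 4 Lower bound on the cumulative gap

Let $\mathcal R(T,V,n)$ be the minimax expected cumulative gap when $\mathcal Z$ is the unit ball. The infimum is over randomized algorithms. The supremum is over sequences, fixed in advance, that satisfy Assumption 1 and have variation at most $V$.

**Theorem 2** (Lower bound) *For $n\ge2$ and $T^{-1/2}\le V\le T$,*
$$\mathcal R(T,V,n)\ge\frac1{768}\,T^{\frac13-\frac2{n-1}}\,V^{2/3}.$$
*This holds even if $G_t=0$, each $F_t$ is the gradient of a convex function, and $V$ is known.*

The construction hides steep walls in disjoint caps of the ball. A small tilt then sends the equilibrium to one wall after another. For each wall, the algorithm must approach slowly or overshoot. The proof is in Appendix C.

**Corollary 2** (Optimal exponents) *If $n\to\infty$ and $n=T^{o(1)}$, then $\mathcal R(T,V,n)=T^{1/3+o(1)}V^{2/3}$ uniformly for $T^{-1/2}\le V\le T$.*

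Indeed, in this regime $e^{C\gamma}$ and $T^{2/(n-1)}$ are both $T^{o(1)}$, and $T^{1/3}V^{2/3}\ge1$.

## 5 Conclusions

For coordinated players in growing subpolynomial dimension, the optimal cumulative gap in time-varying smooth monotone games is $T^{1/3+o(1)}V^{2/3}$, provided that $T^{-1/2}\le V\le T$. The lower bound uses only potential games. Thus the rotations present in general monotone games do not change the exponents.

For a fixed dimension our two bounds do not match. We also do not know whether $e^{C\gamma}$ can be replaced by a polynomial in $n$ and $\log T$, or whether uncoupled players can attain the same rate. Finally, our lower bound uses drift. It leaves open whether Corollary 1 can be improved when the monotone part is fixed.

## A Auxiliary lemmas

We use the following classical result.

**Lemma 7** (Grünbaum, 1960) *A half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

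*Proof of Lemma 1.* (a) The vector $2R_t(x)-\bar F_t(J_t(x))$ is normal to $\mathcal Z$ at $J_t(x)$. Monotonicity of $\bar F_t$ and of the normal cone gives
$$\langle R_t(x)-R_t(y),J_t(x)-J_t(y)\rangle\ge0,$$
which is 1-cocoercivity. The variational inequality for $\bar F_t$ has a solution, since $\mathcal Z$ is compact and convex. Every solution is a zero of $R_t$.

(b) Put $\nu'=\nu(I)-T^{-2}$. For $t,t'\in I$, both $\|\bar F_t-\bar F_{t'}\|$ and $\|F_t-\bar F_{t'}\|$ are at most $\nu'$. The maps defining $J_t$ are $\frac12$-contractions, so $\|J_t-J_{t'}\|\le\nu'$. With $J=J_{t'}(x)$, a probe satisfies $|u_{i+1}-J|\le\frac12|u_i-J|+\frac12\nu'$. Hence
$$|u_i-J|\le2^{-i}\min\{2,|R_{t'}(x)|\}+\nu'.$$
Take $i=m$ and use $2^{1-m}\le T^{-2}$.

(c) By the normality relation in (a), the gap of $J$ for $\bar F_{t'}$ is at most $4|R_{t'}(x)|$. This gap function is 3-Lipschitz, and it is within $2\nu(I)$ of $P_t$. Therefore
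$$P_t(u_i)\le7|R_{t'}(x)|+5\nu(I)\le7|b|+12\nu(I).\qquad\square$$

*Proof of Lemma 2.* For differences between two points, $\langle\Delta R,\Delta p+\mu\Delta R\rangle\ge(1+\mu)|\Delta R|^2$. This is the first claim.

The second claim is trivial if $\mu=0$. Otherwise write $p+\mu b=q+\mu f$ with $f=R(q)$. Since $p-q=\mu(f-b)$, monotonicity gives $\langle R(p)-f,f-b\rangle\ge0$. Thus $|f-b|^2\le\langle R(p)-b,f-b\rangle$, which proves the claim. The last claim follows by taking $b=R'(p)$. $\square$

## B Omitted proofs for the upper bound

In a calm run, any two answers at the same point differ by at most $2\eta_k$. We use this fact and (1) repeatedly.

### B.1 Proof of Lemma 3

(a) Let $(q,b)$ be the earlier sample that hits $x-w$. Let $a$ and $a'$ be the first answers obtained by the Solve and by the walk. If $j=1$, then $\mu_0=0$ and $a'$ plays no role. The displacement of the walk is
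$$c-q-\mu_{j-1}a'=w+[c-x+\kappa a]+[x-w-q-\mu_jb]+\mu_j(b-a)+\mu_{j-1}(a-a').$$
The terms after $w$ have total norm at most $2\rho_j+5\lambda_j\eta_k\le3\rho_j$.

(b) In Refine, $|x^0|\le3+r/\sigma\le9M^2$, so each step has norm at most $1/(2M)$. Since $\rho_k=1/M$, part (a) gives $|W_{k-1}|\le3.5/M$ for the displacement at level $k-1$. At lower levels, $|W_{j-1}|\le|W_j|/M+3\rho_j$, that is,
$$M^{k-j+1}|W_{j-1}|\le M^{k-j}|W_j|+3M^{j-k}.$$
Summing gives $M^{k-j}|W_j|\le3.5+3\le7$.

(c) Suppose that $\mathrm{Solve}_j(q,x)$ has first answer $a$ and returns $(q',b)$. This sample hits $x$ at level $j$, and it hits a centroid $c$ at level $j-1$. Subtracting the two relations gives
$$\kappa|b-a|\le|x-\kappa a-c|+2\lambda_j\eta_k\le2\rho_j+2\lambda_j\eta_k.$$
Since $\kappa\ge\frac34\lambda_j$, the answers recorded at successive points of a walk differ by at most $3\sigma/M$. There are at most $120MH$ attempts, so the total change is at most $360H\sigma$. The estimate for $q$ follows because the sample at $q$ hits $x_s$. $\square$

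### B.2 Proof of Lemma 4

The statement $(\mathrm W_0)$ is trivial. We prove $(\mathrm W_{j-1})\Rightarrow(\mathrm S_j)$ for $j\le k$, and $(\mathrm S_j)\Rightarrow(\mathrm W_j)$ for $j<k$. Write $E=E_{j-1}$.

**Proof of $(\mathrm S_j)$.** None of the walks called fails, by $(\mathrm W_{j-1})$. Put
$$a^*=R(q),\qquad f=Y_j(x),\qquad y^*=x-\kappa f.$$
Then $Y_{j-1}(y^*)=f$. By (3) and cocoercivity,
$$|f-a^*|\le\sigma/M,\qquad \langle f-a^*,\,y^*-q-\mu_{j-1}a^*\rangle\le E.\tag{4}$$
We claim that $\mathcal K$ always contains the ball of radius $2^{-H}$ around $y^*$. This holds initially, since $y^*$ is within $1.5\rho_j$ of the centre. There are two kinds of cut.

*The walk returns a sample $(q',b)$ that does not hit $x$.* Put $\Delta=c-y^*$, $D=Y_{j-1}(c)-f$ and $\zeta=2\eta_{j-1}$. By (2), $g=\Delta+\kappa D+\kappa e$ with $|e|\le\zeta$. Also,
$$q'+\mu_jb-x=g+(q'+\mu_{j-1}b-c),$$
so $|g|\ge\lambda_j\eta_j/2\ge5M\kappa\zeta$. Cocoercivity and $\kappa\le M^2\lambda_{j-1}$ give
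$$\langle g,\Delta\rangle\ge\frac{|\Delta|^2}{2}+\kappa\lambda_{j-1}|D|^2-\frac{\kappa^2\zeta^2}{2}\ge\frac{|g|^2}{3M^2}-\kappa^2\zeta^2\ge\frac{|g|^2}{4M^2}.$$
The cut therefore keeps the ball around $y^*$ of radius $|g|/(4M^2)\ge\eta_j/8\ge2^{-H}$.

*The walk returns a cut vector $g=b-a'$.* Write $y_s=y_0+s(c-y_0)$ for its segment, where $y_0=q+\mu_{j-1}a'$. For some $s$, the sample with answer $b$ hits $y_s$, and $\langle g,c-y_s\rangle\ge8E$.

By (2), $g^*=Y_{j-1}(y_s)-a^*$ is within $3\eta_{j-1}$ of $g$. Monotonicity gives
$$\langle g^*,y^*-y_s\rangle\le(1-s)\langle f-a^*,y^*-y_0\rangle+s\langle f-a^*,y^*-c\rangle\le4E.$$
Here the first inner product on the right is at most $2E$, by (4) and $|a'-a^*|\le\eta_{j-1}$. The second is at most $(\sigma/M)\cdot4\rho_j=4E$.

Since $|y^*-y_s|\le4\rho_j+\ell_{j-1}\le2\ell_{j-1}$, we get $\langle g,y^*-y_s\rangle\le5E$. Hence $\langle g,y^*-c\rangle\le-3E$. Also $|g|\le\ell_{j-1}+3\eta_{j-1}\le4$. The cut keeps the ball around $y^*$ of radius $3E/4\ge2^{-H}$.

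This proves the claim. The initial radius of $\mathcal K$ is at most 1. By Lemma 7, $2nH$ cuts would leave less than $2^{-nH}$ times the volume of the unit ball, contradicting the claim. So the call does not fail.

**Proof of $(\mathrm W_j)$.** Fix an operator $R$ of the walk's block, whose variation is $\nu$. Define the nondecreasing function
$$\varphi(s)=\langle Y_j(x_s)-Y_j(x_0),W\rangle,\qquad\varphi(0)=0.$$
If an attempt starts at $s>0$, the sample that hit $x_s$ did not trigger a cut. By (2) and Lemma 3(b), every starting time $s$ therefore satisfies
$$(1-s)\varphi(s)\le8E_j+(\eta_j+2\nu)\ell_j.\tag{5}$$
This inequality holds for any walk in a calm run. When $\nu\le\eta_j$, its right side is at most $9E_j$.

Call an attempt *noisy* if its block has variation above $\eta_{j-1}$. There are at most $20M$ noisy attempts. Call an attempt *steep* if $\tau(\varphi(s+\tau)-\varphi(s))>E/4$.

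An attempt that is neither noisy nor steep does not fail. To see this, put $w=\tau W$ and $D=Y_j(x_{s+\tau})-Y_j(x_s)$. Then $\langle D,w\rangle\le E/4$ and $|D|\le\sigma/(2M)$. Take any operator of the attempt's own block. By Lemmas 1 and 2 and (2), the two vectors in (3) are $D+e_1$ and $w+e_2$, with $|e_1|\le4\eta_j$ and $|e_2|\le2\lambda_j\eta_j$. Their inner product is at most
$$E/4+4\eta_j\ell_j+(\sigma/M)\cdot2\lambda_j\eta_j\le E,$$
so $(\mathrm S_j)$ applies.

It remains to count the steep attempts. Every interval has length $\tau=2^{-d}/M$ and starts at a multiple of $\tau$. No interval is attempted twice. Call an attempt *short* if $d\ge H$. A short attempt has $|w|\le\sigma/2$, so it is not steep.

Now fix one of the other $H$ lengths. At most $M$ attempts of this length start after $1-M\tau$. At the start of any other, $\varphi\le9E_j/(M\tau)$ by (5). Each steep interval raises $\varphi$ by more than $E/(4\tau)$. Hence at most $36M+1$ of these other attempts are steep.

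In total, at most $38MH+20M\le58MH$ attempts fail. The number of successes is at most $M$ plus the number of failures. Thus there are fewer than $120MH$ attempts, and the walk does not fail. $\square$

### B.3 Proof of Lemma 5

We bound the contribution of one call of $\mathrm{Solve}_k$. If the run is incomplete, only calls and probes made so far are counted.

**Step 1: starting points.** The point $q$ of Refine has a sample that hits some $x^i$. A zero of $R$ is also a zero of $Y_k$, and $Y_k$ is $\sigma$-Lipschitz. Hence the answers at $q$ are $O(M^2\sigma)$. By Lemma 3(c), the answers at the starting point of every nested call are $O(kHM^2\sigma)$.

Each probe either repeats such a starting point, or is the probe of $c=p_0+W_0$ in a call $\mathrm{Walk}_0(p_0,c)$. We call the latter a *leaf*. Up to $O(kHM^2\sigma)$, the norm of its answer is at most its *excess*
$$|R(p_0+W_0)-R(p_0)|,$$
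where $R$ may be any operator of the run.

The caps in the routines allow at most $(MQ)^j$ probes in a $\mathrm{Walk}_j$, and at most $Q^kM^{k-1}$ in a $\mathrm{Solve}_k$. Since $M^k\sigma=\sqrt\sigma$, everything except the excesses contributes $O(kHQ^kM\sqrt\sigma)$.

**Step 2: position of a leaf.** For $1\le j<k$, a leaf lies inside one $\mathrm{Walk}_j$, with starting point $p_j$ and displacement $W_j$. It lies inside one attempt of this walk, made on $[s_j,s_j+\tau_j]$ from the point $p_{j-1}$. With $w=\tau_jW_j$, we claim that
$$p_0=p_{j-1}+\theta w+O(H\lambda_j\sigma),\qquad W_0=\alpha w+\omega,\tag{6}$$
where
$$\theta,\alpha\ge0,\qquad\theta+\alpha\le1,\qquad\alpha\le M^{1-j},\qquad|\omega|\le6\sigma M^j.$$

For $j=1$, Lemma 3(a) gives this with $\theta=0$ and $\alpha=1$. To pass from $j$ to $j+1$, substitute
$$p_{j-1}=p_j+s_jW_j+O(H\lambda_j\sigma),\qquad W_j=\tau_{j+1}W_{j+1}+\omega',\quad|\omega'|\le3\rho_{j+1},$$
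from Lemma 3. The new coefficients are $s_j+\theta\tau_j$ and $\alpha\tau_j$, whose sum is at most 1. The norm of $\omega$ grows by at most $3M^{-j}\rho_{j+1}=3\sigma M^{j+1}$. Both sequences of errors are geometric, which proves (6).

**Step 3: critical attempts.** Fix a $\mathrm{Walk}_j$, with block variation $\nu$, and an operator $R$ of its block. Let $s_*<1$ be the start of its last attempt, and put $\hat E=E_j+\nu\ell_j$.

Every $s\in(0,s_*]$ lies in a successfully completed interval $[s',s'']$ with $s''\le s_*$. The number $1-s''$ is a positive multiple of $s''-s'$, so $1-s\le2(1-s'')$. Applying (5) at $s''$ gives
$$(1-s)\varphi(s)\le18\hat E\qquad(0\le s\le s_*).\tag{7}$$

Call an attempt on $[s,s+\tau]$ *critical* if it is not short and either $s=0$ or $s+3\tau>s_*$. There are at most four critical attempts of each length, hence at most $4H$ in the walk.

We claim that every leaf inside a non-critical attempt of this walk has excess
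$$O(M^{j+1}S),\qquad\text{where } S=kH\sqrt{\hat E/\lambda_j}\le kH\sigma\Big(1+\frac{\nu\ell_j}{E_j}\Big).\tag{8}$$
Note that $S\ge kH\sigma$. For a short attempt, (6) gives $|W_0|\le7\sigma M^j$, which suffices.

Otherwise $s\ge\tau$ and $s+3\tau\le s_*$. Then (7) gives $\tau\varphi(s+2\tau)\le18\hat E$. Define
$$f^-=Y_j(x_{s-\tau}),\quad f^+=Y_j(x_{s+2\tau}),\quad U^-=x_{s-\tau}-\mu_jf^-,\quad U^+=x_{s+2\tau}-\mu_jf^+.$$
Thus $R(U^\pm)=f^\pm$ and
$$\langle f^+-f^-,w\rangle\le18\hat E\le18\lambda_jS^2.\tag{9}$$
By cocoercivity, $\lambda_j|f^\pm-Y_j(x_s)|^2\le36\hat E$.

A sample at $p_{j-1}$ hits $x_s$. By (2) and Lemma 3(c), $R(p_0)=Y_j(x_s)+O(kH\sigma)$, and therefore $R(p_0)=f^\pm+O(S)$. Moreover, $p_{j-1}=x_s-\mu_jY_j(x_s)+O(\lambda_j\sigma)$. Put $p'=p_0+\alpha w$. By (6),
$$U^+-p'=(2-\theta-\alpha)w+O(\lambda_jS),\qquad p_0-U^-=(1+\theta)w+O(\lambda_jS).$$
Both coefficients of $w$ are at least 1.

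Let $\delta=|R(p')-R(p_0)|$. Monotonicity for the pairs $(U^+,p')$ and $(p_0,U^-)$ yields
$$\langle R(p')-f^+,w\rangle\lesssim(\delta+S)\lambda_jS,\qquad\langle f^--R(p_0),w\rangle\lesssim\lambda_jS^2.$$
Add these inequalities to (9) and use the 1-cocoercivity of $R$:
$$\delta^2\le\alpha\langle R(p')-R(p_0),w\rangle\lesssim\alpha\lambda_jS(\delta+S)\le M^{j+1}S(\delta+S).$$
Hence $\delta\lesssim M^{j+1}S$. The excess is at most $\delta+|\omega|$, which proves (8).

**Step 4: summation.** Define the *class* of a leaf as the least $j$ for which its level-$j$ attempt is not critical. If there is no such $j$, its class is $k$.

There are at most $2nH(8nH^2)^{k-1}\le Q^k$ leaves of class $k$. Each has excess at most $\ell_0=7\sqrt\sigma$.

For $j<k$, one $\mathrm{Walk}_j$ contains at most
$$120MH\cdot2nH\cdot(8nH^2)^{j-1}\le MQ^j$$
leaves of class $j$. There are at most $Q^{k-j}M^{k-1-j}$ such walks. Their blocks are disjoint, so their variations sum to at most $\eta_k$. Also $\eta_k\ell_j/E_j\le M^{k-1-j}$. By (8), the total excess of class $j$ is at most a constant times
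$$MQ^j\cdot M^{j+1}kH\sigma\cdot Q^{k-j}M^{k-1-j}=kHQ^kM\sqrt\sigma.$$

Thus one $\mathrm{Solve}_k$ contributes $O(k^2HQ^kM\sqrt\sigma)$. There are at most $18M^3$ such calls, and $\sigma\le r$. $\square$

### B.4 Proof of Lemma 6

Suppose that the run is calm. The cost safeguard is not triggered, by Lemma 5. Every new probe point is within $\ell_0=7\sqrt\sigma\le3\sqrt r$ of an earlier one, so the distance safeguard is not triggered either.

For each call of $\mathrm{Solve}_k$,
$$|x-q-\mu_kR(q)|\le\frac1{2M}+2\lambda_k\eta_k\le\frac1M.$$
Since $Y_k$ is $\sigma$-Lipschitz, the left side of (3) is at most $\sigma/M^2=E_{k-1}$. By Lemma 4, no such call fails.

The last sample hits $0$, and $Y_k$ has a zero in the unit ball. Its answer therefore has norm at most $|Y_k(0)|+2\eta_k\le\sigma+2\eta_k\le r/2$. So the run does not abort. The lower bound on $\eta_{k-1}$ follows from $\sigma\ge r/(8M^2)$. $\square$

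### B.5 Proof of Theorem 1

We may assume $n\le T$ and $V\le T$. Otherwise the trivial bound $2T$ suffices.

An unfinished last probe contributes at most $2m$ to the cumulative gap. If the last epoch never reaches Refine, the norms of its answers sum to at most $\sum_l l^{-2}\le2$. Number the other epochs $i=1,2,\dots$. Let $r_i$ be the value of $r$ in epoch $i$, let $\nu_i$ be the variation of its block, and put $\hat r_i=r_i+2\nu_i$. Then $\sum_i\nu_i\le V':=V+1/T$. Let $\Lambda_*$ be the largest value of $\Lambda$ used.

**One epoch.** Before the probe that triggers Refine, the $l$-th answer has norm at most $\min\{l^{-2},\hat r_i\}$. These norms sum to at most $2\sqrt{\hat r_i}$. The triggering answer has norm $r_i\le2\sqrt{r_i}$.

Within Refine, all answers but the last have total norm at most $\Lambda_*\sqrt{r_i}$. By the distance safeguard and Lemma 1, the norm of the last exceeds that of an earlier answer by at most $3\sqrt{r_i}+2\nu_i$.

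The answers of the epoch therefore have total norm $O(\Lambda_*\sqrt{\hat r_i}+\nu_i)$. The epoch lasts at least $r_i^{-1/2}$ rounds, so
$$\sum_i\hat r_i^{-1/2}\le T.\tag{10}$$

**Successive epochs.** If Refine does not abort, then $r_{i+1}\le r_i/2+2(\nu_i+\nu_{i+1})$. If it aborts, then $r_{i+1}\le r_i+2(\nu_i+\nu_{i+1})$, and $r_i\lesssim M^5\nu_i$ by Lemma 6. In both cases,
$$\hat r_{i+1}\le\hat r_i/2+O(M^5)(\nu_i+\nu_{i+1}).$$
Since $r_1\le1$, it follows that $\hat r_i\le2^{1-i}+e_i$, where $e_i\ge0$ and $\sum_ie_i\lesssim M^5V'$.

The indices with $e_i\le2^{1-i}$ contribute $O(1)$ to $\sum_i\sqrt{\hat r_i}$. Over the remaining indices, Hölder's inequality and (10) give
$$\sum\sqrt{\hat r_i}\le\Big(\sum\hat r_i\Big)^{2/3}\Big(\sum\hat r_i^{-1/2}\Big)^{1/3}\lesssim M^4V'^{2/3}T^{1/3}.$$
By Lemma 1(c) and $V\le T^{1/3}V^{2/3}$,
$$\sum_tP_t(z_t)\lesssim m\Lambda_*M^4\big(1+T^{1/3}V^{2/3}\big).$$

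**The prefactor.** Always $r_i\ge T^{-2}$, so $M^k\le3MT$. Since $n\le T$, we have $\gamma=O(\log T)$ and $\log(n\log T)=O(\gamma)$. It follows that
$$H=O(\log T),\qquad\log Q=O(\log(n\log T)),\qquad k=O(1+\log T/\gamma).$$
Thus $k\log Q=O(\gamma)$, and $m\Lambda_*M^4=e^{O(\gamma)}$. $\square$

## C Omitted proof for the lower bound

*Proof of Theorem 2.* Put
$$K=\lceil T^{2/3}V^{1/3}\rceil,\quad L=\lfloor T/K\rfloor,\quad\varepsilon=\frac V{2K},\quad d=K^{-1/(n-1)},\quad h=\frac{d^2}8.$$
Then $V\le K\le T$, $K\le2T^{2/3}V^{1/3}$ and $L\ge T/(2K)$.

**The games.** By volume comparison, a maximal $d$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $K$ points. Lifting them to a hemisphere gives unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^n$ at pairwise distances at least $d$. The caps
$$C_i=\{z\in\mathcal Z:\langle\theta_i,z\rangle>1-h\}$$
are disjoint, because $z\in C_i$ implies $|z-\theta_i|<d/2$.

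Choose independent wall positions $w_i$, uniform on $[1-h,1-h/2]$. Divide time into $K$ phases, each of length at least $L$. In phase $i$, let
$$F_t(z)=-\varepsilon\theta_i+\sum_{j=1}^K(\langle\theta_j,z\rangle-w_j)_+\,\theta_j.$$
This is the gradient of a convex function. At each point of $\mathcal Z$, at most one summand is nonzero. Hence $F_t$ is 1-Lipschitz on $\mathcal Z$ and $\|F_t\|\le1$. The variation is at most $2\varepsilon K=V$.

We need three facts about the gap.

1. In phase $i$, if $\langle\theta_i,z\rangle\le w_i$, then $P_t(z)\ge\varepsilon h/2$. To see this, take $u=\theta_i$. The tilt contributes at least $\varepsilon h/2$. An active wall $j\ne i$ contributes nonnegatively, since $z\in C_j$ and $\theta_i\notin C_j$.
2. In any other phase, every $z\in C_i$ has $P_t(z)\ge\varepsilon h/2$. This is fact 1 applied to that phase.
3. In any phase, if $\langle\theta_i,z\rangle=w_i+o$ with $o>0$, then $P_t(z)\ge o/2-\varepsilon$. This follows by taking $u=0$.

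**The cost of one wall.** Let $S_i$ be the set of rounds that belong to phase $i$ or have $z_t\in C_i$. Put $X_i=\sum_{t\in S_i}P_t(z_t)$. Each round belongs to at most two of these sets.

Condition on the algorithm's randomness and on all walls except wall $i$. Consider the run in which wall $i$ is removed. Let $y_1,\dots,y_L$ be the values of $\langle\theta_i,z_t\rangle$ in the first $L$ rounds of $S_i$ in that run. They do not depend on $w_i$. The actions of the real run agree with those of this run up to and including the first round with $\langle\theta_i,z_t\rangle>w_i$. Such a round necessarily belongs to $S_i$.

With probability at least $1/2$, no $y_l$ lies in $(w_i,w_i+h/(4L))$. On this event there are two cases.

- If every $y_l\le w_i$, facts 1 and 2 give $X_i\ge L\varepsilon h/2$.
- Otherwise the first crossing overshoots by at least $h/(4L)$, and fact 3 gives $X_i\ge h/(8L)-\varepsilon$.

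Since $X_i\ge0$ always, summing over $i$ gives
$$\mathbb E\sum_tP_t(z_t)\ge\frac K4\min\Big\{\frac{L\varepsilon h}2,\frac h{8L}\Big\}-\frac{K\varepsilon}2\ge\frac h{64}T^{1/3}V^{2/3}-\frac V4.$$
Some fixed choice of the walls is at least as costly as this average. Because $h\ge T^{-2/(n-1)}/8$, we obtain
$$\mathcal R(T,V,n)\ge\frac1{512}T^{\frac13-\frac2{n-1}}V^{2/3}-\frac V4.\tag{11}$$

**Removing the last term.** Now take the constant operators $F_t=\xi_t\frac V{2T}e_1$, where $e_1$ is a unit vector and the $\xi_t$ are independent uniform signs. Their variation is at most $V$. The gap is $\langle F_t,z_t\rangle+V/(2T)$, whose expectation is $V/(2T)$. Hence $\mathcal R(T,V,n)\ge V/2$. Adding half of this inequality to (11) proves the theorem. $\square$
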